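\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theo}{Theorem}
\newtheorem{rema}{Remark}

\title{On a short proof of the large deviation theorem for self-normalized sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Q.-M.~Shao's logarithmic large deviation theorem for self-normalized sums of i.i.d.\ random variables, in the extended form due to K.~Borovkov. The proof covers all distributions, all exponents $p>1$ and all positive thresholds at once. The hard half of the theorem, the upper bound, follows from Markov's inequality and a finite covering of $[0,\infty]$. The extended statement formally admits some non-positive thresholds too. We show that it can fail for them, and determine exactly when it holds.

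\medskip
{\em AMS Mathematics Subject Classification:} 60F10, 60G50.

\medskip
{\em Key words and phrases:} self-normalized sums, large deviations, Cram\'er--Chernoff theorem, compactification.
\end{abstract}

\section{Introduction}
\label{S1}

Consider independent copies $X_1,X_2,\ldots$ of a non-degenerate real random variable~$X$. Fix $p>1$, denote by $q:=p/(p-1)$ the conjugate exponent, and put
\[
S_n:=\sum_{j=1}^n X_j,\qquad T_n:=\sum_{j=1}^n|X_j|^p,\qquad n\ge1.
\]
On the logarithmic scale, large deviations (LDs) of ordinary sums are described by the Cram\'er--Chernoff theorem: for arbitrary independent and identically distributed (i.i.d.) real random variables $Y,Y_1,Y_2,\ldots,$
\begin{equation}
\label{CC}
\lim_{n\to\infty}\frac1n\ln\pr\Bigl(\sum_{j=1}^nY_j\ge0\Bigr)=\inf_{t\ge0}\ln\exn e^{tY}\in[-\infty,0].
\end{equation}
See~\cite{CePe11} for this formulation and an elementary proof, or Section~2.2 of~\cite{DeZe98}. The limit can only be negative when $Y$ has a finite exponential moment. Shao~\cite{Sh97} discovered that no moments are needed for exponential decay if one works with the self-normalized sums
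\[
W_{n,p}:=\frac{S_n}{n^{1-1/p}T_n^{1/p}},
\]
where, by convention, $W_{n,p}:=\infty$ if $T_n=0$. The monograph~\cite{PLS09} and the survey~\cite{ShWa13} describe the subsequent development of the subject.

To state Shao's result, let $z^*:=\exn X/(\exn|X|^p)^{1/p}$ if $\exn|X|^p<\infty$, and $z^*:=0$ otherwise. For a given threshold $z$, write
\begin{equation}
\label{J}
\xi_c(x):=cx-z\Bigl(\frac{|x|^p}p+\frac{c^q}q\Bigr),\qquad
J_z:=\sup_{c\ge0}\,\inf_{t\ge0}\,\ln\exn e^{t\xi_c(X)}.
\end{equation}

\begin{theo}[Shao]
\label{T1}
If $\exn X\ge0$ or $\exn|X|^p=\infty$, then every $z>z^*$ satisfies
\begin{equation}
\label{main}
\lim_{n\to\infty}\frac1n\ln\pr(W_{n,p}\ge z)=J_z.
\end{equation}
\end{theo}

Borovkov (Theorem~2 in~\cite{Bo25}) removed the assumption that $\exn X\ge0$ or $\exn|X|^p=\infty$. For $p=2$ this had been remarked on in~\cite{Sh97}. The extended theorem is the subject of this note.

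\begin{rema}
\label{R1}
\rm
In Theorem~\ref{T1} one always has $z>0$. The extension is stated in~\cite{Bo25} for all $z>z^*$, where $z^*$ may now be negative, but the argument there is set up for $z>0$. Some such restriction is necessary. If $z\le0$, then $J_z=0$: each infimum in~\eqref{J} is at most zero (take $t=0$), and the one with $c=0$ equals zero because $\xi_0\ge0$. On the other hand, if $\pr(X=1)=1/4$ and $\pr(X=-1)=3/4$, then $W_{n,p}=S_n/n$ and $z^*=-1/2$. By~\eqref{CC}, the limit in~\eqref{main} is then negative for all $z\in(-1/2,0]$.
\end{rema}

Shao represents $\{W_{n,p}\ge z\}$ as a union, over $c\ge0$, of events of the kind appearing in~\eqref{CC}. This gives the lower bound in~\eqref{main} immediately. The difficulty lies in the upper bound, since $c$ runs through an unbounded continuum. In~\cite{Sh97} (see also Chapter~3 of~\cite{PLS09}), large values of the parameter are handled by a separate truncation argument, the others are discretized, and one then shows that the discretization does not alter the exponent. Dembo and Shao~\cite{DeSh98} placed the result in the framework of partial LD principles in vector spaces, and versions for empirical processes were obtained in~\cite{BGR02}. The proof in~\cite{Bo25} applies to $(S_n,T_n)$ a theorem of Mogulskii~\cite{Mo14}, by which the LD upper bound in the plane holds for unbounded sets without moment conditions. It then identifies the exponent by analyzing the bivariate rate function, separately for finite and infinite $\exn|X|^p$.

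We keep Shao's representation and his lower bound, and replace the proof of the upper bound. Our observation is that, after division by $1+c^q$, the functions $\xi_c$ are bounded above by a single constant and extend continuously to $c=\infty$. A finite covering of $[0,\infty]$ then finishes the proof. No truncation, approximation of the exponent or multivariate LD theory is involved, and the moments of $X$ play no role. The covering device itself is classical. It is the one in Wald's consistency proof~\cite{Wa49}, and Bahadur~\cite{Ba67} used it on compactified parameter spaces to bound LD probabilities of likelihood ratio statistics. For related results on families of sample means, see~\cite{Se64}.

Section~\ref{S2} contains the whole proof of~\eqref{main} for $z>0$. The other two sections are complements. Section~\ref{S3} settles the range $z^*<z\le0$, and Section~\ref{S4} recovers the properties of $J_z$ found in~\cite{Bo25}. The exact asymptotics obtained in~\cite{Bo25} under further conditions are separate results, which we do not consider.

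\section{Reduction to finitely many univariate LD problems}
\label{S2}

Let $z>0$. By Young's inequality, for $s\in\R$ and $\tau,c\ge0$,
\begin{equation}
\label{Young}
cs-z\Bigl(\frac\tau p+\frac{c^q}q\Bigr)\le c\,(s-z\tau^{1/p}),\quad\mbox{with equality if $c=\tau^{1/q}$.}
\end{equation}
For $(s,\tau)=(S_n/n,T_n/n)$, the left-hand side equals $n^{-1}\sum_{j=1}^n\xi_c(X_j)$. Hence
\begin{equation}
\label{union}
A_n:=\{W_{n,p}\ge z\}=\Bigl\{\frac{S_n}n\ge z\Bigl(\frac{T_n}n\Bigr)^{1/p}\Bigr\}
=\bigcup_{c\ge0}\Bigl\{\sum_{j=1}^n\xi_c(X_j)\ge0\Bigr\}.
\end{equation}
Indeed, the equality case of~\eqref{Young} shows that $A_n$ lies in the union, the inequality shows that the events with $c>0$ lie in~$A_n$, and the event with $c=0$ is $\{T_n=0\}\subset A_n$.

\medskip\noindent
{\bf The lower bound.} Apply~\eqref{CC} to each event in the union~\eqref{union} and take the supremum over~$c$. This gives $\liminf_{n\to\infty}n^{-1}\ln\pr(A_n)\ge J_z$.

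\medskip\noindent
{\bf The upper bound.} Put
\[
g_c(x):=\frac{\xi_c(x)}{1+c^q}\quad\mbox{for $0\le c<\infty$},\qquad g_\infty(x):=-\frac zq .
\]
Since $q>1$, the map $c\mapsto g_c(x)$ is continuous on the compact interval $[0,\infty]$ for each~$x$. Moreover, Young's inequality $(c/z)x\le|x|^p/p+(c/z)^q/q$ gives $\xi_c(x)\le z^{1-q}c^q$, so that
\begin{equation}
\label{bounded}
g_c(x)\le z^{1-q}\quad\mbox{for all $c\in[0,\infty]$, $x\in\R$.}
\end{equation}

Fix $r>e^{J_z}$, where $e^{-\infty}:=0$. For every $c\in[0,\infty]$ there is a $t_c\ge0$ such that
\begin{equation}
\label{point}
\exn e^{t_cg_c(X)}<r .
\end{equation}
For $c<\infty$ this follows from~\eqref{J}, as $g_c$ is a positive multiple of~$\xi_c$. For $c=\infty$ it holds because $g_\infty$ is a negative constant.

For a relatively open interval $U\subset[0,\infty]$, let $G_U(x):=\sup_{u\in U}g_u(x)$. This function is measurable, since rational $u$ suffice. As $U\ni c$ shrinks to the point~$c$, continuity gives $G_U(x)\to g_c(x)$ for every~$x$. By \eqref{bounded}, \eqref{point} and the bounded convergence theorem, each $c\in[0,\infty]$ therefore has a neighborhood $U(c)$ with
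\[
\exn e^{t_cG_{U(c)}(X)}<r .
\]
Choose a finite set $F\subset[0,\infty]$ such that the intervals $U(c)$, $c\in F$, cover $[0,\infty]$. None of these choices depends on~$n$.

On the event $A_n$ we have $\sum_{j=1}^ng_u(X_j)\ge0$ for some~$u$, by~\eqref{union}, and this $u$ belongs to some $U(c)$ with $c\in F$. So Markov's inequality and independence yield
\begin{equation}
\label{upper}
\pr(A_n)\le\sum_{c\in F}\pr\Bigl(\sum_{j=1}^nG_{U(c)}(X_j)\ge0\Bigr)
\le\sum_{c\in F}\bigl(\exn e^{t_cG_{U(c)}(X)}\bigr)^n\le|F|\,r^n .
\end{equation}
Thus $\limsup_{n\to\infty}n^{-1}\ln\pr(A_n)\le\ln r$. Letting $r\downarrow e^{J_z}$ completes the proof of the following theorem.

\begin{theo}
\label{T2}
Relation~\eqref{main} holds for every distribution of~$X$, every $p>1$ and every $z>0$.
\end{theo}

\begin{rema}
\rm
Theorem~\ref{T2} contains Theorem~\ref{T1} and, for all positive thresholds, its extension in~\cite{Bo25}. The proof used neither the condition $z>z^*$ nor the non-degeneracy of~$X$. It also covers thresholds $z\ge1$, distributions with an atom at zero, and the value $J_z=-\infty$.
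\end{rema}

\section{Non-positive thresholds}
\label{S3}

The only other thresholds admitted by the statement in~\cite{Bo25} are those with $z^*<z\le0$. For them, $\exn|X|^p<\infty$, $\exn X<0$ and, by Remark~\ref{R1}, $J_z=0$. So~\eqref{main} asserts that $\pr(A_n)=e^{o(n)}$, where still $A_n=\{S_n/n\ge z(T_n/n)^{1/p}\}$.

Call a random variable $Y$ {\em light\/} if $\exn e^{tY}<\infty$ for some $t>0$, and {\em heavy\/} otherwise. For light~$Y$, monotone convergence gives $t^{-1}(\exn e^{tY}-1)\downarrow\exn Y\ge-\infty$ as $t\downarrow0$. Therefore
\begin{equation}
\label{light}
\exn e^{tY}<1\ \mbox{ for small $t>0$, if $Y$ is light and $\exn Y<0$.}
\end{equation}
Applying~\eqref{CC} to $Y-a$, we see that $\pr(\sum_{j=1}^nY_j\ge na)$ is exponentially small if $Y$ is light and $a>\exn Y$. If $Y$ is heavy, this probability is $e^{o(n)}$ for every real~$a$.

\medskip\noindent
{\bf Case 1:} $z=0$. Here $A_n=\{S_n\ge0\}$, so~\eqref{main} holds exactly when $X$ is heavy.

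\medskip\noindent
{\bf Case 2:} $z^*<z<0$. Suppose first that $|X|^p$ is light. Then so is~$X$. As $z>z^*$, there is an $\ep>0$ with $\exn X+\ep<z(\exn|X|^p+\ep)^{1/p}$. Since $z<0$, it follows that
\[
A_n\subset\{S_n\ge n(\exn X+\ep)\}\cup\{T_n\ge n(\exn|X|^p+\ep)\}.
\]
Hence $\pr(A_n)$ is exponentially small, and~\eqref{main} fails.

Suppose next that $|X|^p$ is heavy. Let $\delta:=|z|/2$, take $K>0$ such that $\pr(|X|>K)<\delta^q$, and put $N_n:=\sum_{j=1}^n\ind_{\{|X_j|>K\}}$. H\"older's inequality gives
\[
|S_n|/n\le K+(N_n/n)^{1/q}(T_n/n)^{1/p}.
\]
If $T_n\ge n(K/\delta)^p$ and $N_n<n\delta^q$, the right-hand side is at most $|z|(T_n/n)^{1/p}$, so $A_n$ occurs. Consequently,
\[
\pr(A_n)\ge\pr\bigl(T_n\ge n(K/\delta)^p\bigr)-\pr(N_n\ge n\delta^q).
\]
The first term is $e^{o(n)}$ and the second is exponentially small, so~\eqref{main} holds. We have obtained the following criterion.

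\begin{theo}
\label{T3}
Let $p>1$ and $z^*<z\le0$. Then $J_z=0$, and

\smallskip
{\rm (i)} for $z=0$, relation~\eqref{main} holds if and only if $\exn e^{tX}=\infty$ for all $t>0;$

\smallskip
{\rm (ii)} for $z<0$, relation~\eqref{main} holds if and only if $\exn e^{t|X|^p}=\infty$ for all $t>0$.
\end{theo}

Together, Theorems~\ref{T2} and~\ref{T3} prove~\eqref{main} for every $z>z^*$ at which it is true.

\section{On the value of the limit}
\label{S4}

Finally, we check that the information on $J_z$ provided by the bivariate approach of~\cite{Bo25} can also be obtained directly. In this section, $z>\max\{z^*,0\}$.

First, $J_z<0$. To see this, we show that $\exn\xi_c(X)<0$ for all $c\ge0$. If $\exn|X|^p<\infty$, this is clear for $c=0$, and for $c>0$ it follows from~\eqref{Young} with $(s,\tau)=(\exn X,\exn|X|^p)$. Otherwise $\exn\xi_c(X)=-\infty$, because
\begin{equation}
\label{growth}
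\sup_{x\in\R}\bigl(\xi_c(x)+z|x|^p/(2p)\bigr)<\infty .
\end{equation}
By~\eqref{light}, we can therefore achieve~\eqref{point} with $r=1$. The finitely many expectations in~\eqref{upper} are then all less than one, so $\pr(A_n)$ is exponentially small and $J_z<0$ by Theorem~\ref{T2}.

Second, $J_z>-\infty$ if $z<1$ and $\pr(X>0)>0$. Take $x>0$ in the support of~$X$ and $c=x^{p-1}$. Then $\xi_c(x)=(1-z)x^p>0$, whence $J_z\ge\ln\pr(\xi_c(X)>0)>-\infty$.

Third, let $\bz:=(X,|X|^p)$, let $\Lambda(\bal):=\sup_{\bla\in\R^2}(\bla\cdot\bal-\ln\exn e^{\bla\cdot\bz})$ be its rate function, and let $B_z:=\{(s,\tau):\tau\ge0,\ s\ge z\tau^{1/p}\}$. Borovkov's geometric description of the limit is
\begin{equation}
\label{geom}
J_z=-\inf_{\bal\in B_z}\Lambda(\bal).
\end{equation}
To prove it, take $\bal=(s,\tau)\in B_z$, $c=\tau^{1/q}$ and $\bla=t(c,-z/p)$ with $t\ge0$. By~\eqref{Young}, $\bla\cdot\bal\ge tzc^q/q$, so that $-\Lambda(\bal)\le\ln\exn e^{t\xi_c(X)}$. As $t$ is arbitrary, $-\Lambda(\bal)\le J_z$.

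For the opposite inequality, fix $c\ge0$ and put $Y:=\xi_c(X)$, $\rho:=\inf_{t\ge0}\exn e^{tY}$. We may assume that $\rho>0$. Recall that $Y$ is bounded above and $\exn Y<0$. If $\pr(Y>0)>0$, the infimum is attained at some $t_0>0$, where $\exn Ye^{t_0Y}=0$, and we set $f:=e^{t_0Y}/\rho$. Otherwise $\rho=\pr(Y=0)$, and we set $f:=\ind_{\{Y=0\}}/\rho$. In either case, the expectation ${\bf E}_f$ under the probability measure $f\,d\pr$ satisfies ${\bf E}_fY=0$ and ${\bf E}_f\ln f=-\ln\rho$. By~\eqref{growth}, the vector $\bal:={\bf E}_f\bz$ is finite. It lies in~$B_z$: for $c>0$ this follows from~\eqref{Young}, and for $c=0$ one has $\bal=(0,0)$. By Jensen's inequality,
\[
\ln\exn e^{\bla\cdot\bz}\ge\ln{\bf E}_fe^{\bla\cdot\bz-\ln f}\ge\bla\cdot\bal+\ln\rho,\qquad\bla\in\R^2 .
\]
Hence $\ln\rho\le-\Lambda(\bal)$, and taking the supremum over $c$ proves~\eqref{geom}.

\end{document}
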